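# On the Regret of AUC Pairwise Optimization Near the Realizable Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** AUC is usually optimized through a convex pairwise surrogate loss. Gao and Zhou showed that a surrogate regret of $\delta$ gives an AUC regret of $O(\delta)$ in the realizable setting, and of $O(\sqrt\delta)$ in general for exponential loss and logistic loss. In binary classification, such bounds combine into $O(\delta+\sqrt{r\delta})$, where $r$ is the Bayes risk. We ask whether this improvement is possible for AUC.

We show that it is impossible for several consistent losses, and we determine the best possible bound, up to constant factors, for all $r$ and $\delta$. One formula covers every convex non-increasing loss $\phi$ with regular tails. It shows that the bound $O(\delta+\sqrt{r\delta})$ holds if and only if $\sqrt{-\phi'}$ is locally Lipschitz. For the $q$-norm hinge loss, this means $q\ge3$. For the least square hinge loss, the term $\sqrt{r\delta}$ must be replaced by $\min\{(r^2\delta)^{1/3},\sqrt\delta\}$. We also find the optimal bounds for least square loss and absolute loss.

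## 1. Introduction

In many applications of AUC, the two classes are almost separable, but not exactly. The Bayes risk $r$, which is one minus the best achievable AUC, is then small. A guarantee on the AUC regret is informative only if it is comparable to $r$ or smaller.

Gao and Zhou (2012) proved two kinds of regret bounds for pairwise surrogate losses. Their Corollaries 6 and 7 give square-root bounds for exponential loss and logistic loss, which do not improve as $r$ decreases. Their Corollary 8 gives linear bounds for many more losses, including the $q$-norm hinge loss and general hinge loss that they proposed as consistent replacements for hinge loss. These linear bounds require $r=0$.

We study how much of the linear bound survives when $r>0$. The natural target is the *first-order bound* $O(\delta+\sqrt{r\delta})$, where $\delta$ is the surrogate regret, since it contains both kinds of bounds.

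### 1.1 Our Contribution

We first give matching lower and upper bounds on the worst AUC regret for convex non-increasing losses with regular tails. From them we obtain a necessary and sufficient condition for the first-order bound. We then treat least square loss and absolute loss, which are not monotone. This settles every pairwise loss considered by Gao and Zhou:

| Loss | Worst AUC regret, up to constants |
|---|---|
| exponential, logistic, distance-weighted | $\delta+\sqrt{r\delta}$ |
| $q$-norm hinge, $q\ge3$ | $\delta+\sqrt{r\delta}$ |
| $q$-norm hinge, $2\le q\le3$ | $\delta+\min\{(r^2\delta^{q-1})^{1/(q+1)},\ r^{(q-2)/(q-1)}\sqrt\delta\}$ |
| $q$-norm hinge, $1<q\le2$ | $\delta+\min\{(r^2\delta^{q-1})^{1/(q+1)},\ \delta^{(q-1)/q}\}$ |
| general hinge, $0<\epsilon\le1$ | $\delta+\min\{r,\ (r^2\delta/\epsilon)^{1/3},\ \sqrt{\delta/\epsilon}\}$ |
| hinge | $\delta+r$ |
| least square | $\delta+\min\{(r\delta)^{1/3},\ \sqrt\delta\}$ |
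| absolute | $\delta+\sqrt r$ |

The threshold $q=3$ has no counterpart in classification, where every $q$-norm hinge loss has a first-order bound. It arises because the margins of all pairs must be differences of one score function.

The table also shows that consistency can be a poor guide for nearly separable data. When $\delta=r$, the inconsistent hinge loss guarantees regret $O(r)$, whereas the consistent least square loss permits regret of order $r^{2/3}$.

### 1.2 Related Work

Gao and Zhou (2012) and Uematsu and Lee (2017) gave sufficient conditions for AUC consistency and showed that hinge loss is inconsistent. Our Lemma 3 is a quantitative version of the argument of Gao and Zhou, who compare the optimality conditions at two instances. Gao et al. (2013) proved the consistency of least square loss.

Clémençon et al. (2008) transferred the classification bounds of Bartlett et al. (2006) to unrestricted ranking rules on pairs. These bounds carry over to score functions when the optimal rule is a difference of scores, a property studied by Menon and Williamson (2016). Exponential loss and logistic loss have this property, and their upper bounds in the table also follow from the standard argument in Section 2. Hinge-type losses do not have it.

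Kotłowski et al. (2011) and Agarwal (2014) bounded the AUC regret by the regret of univariate losses, and Mao et al. (2025) related univariate and pairwise regrets within a hypothesis class. Agarwal also obtained better exponents under a noise condition of Clémençon and Robbiano (2011). That condition requires the conditional probability to be spread out, so it excludes the realizable setting.

Square-root lower bounds for smooth losses in classification were proved by Frongillo and Waggoner (2021) and Mao et al. (2024). They do not describe the dependence on the Bayes risk. Closest in spirit is the work of Foster and Krishnamurthy (2021), who showed that logarithmic loss gives first-order bounds in cost-sensitive classification while least squares does not. Our example for least square loss exploits the same insensitivity to small probabilities. The obstruction for hinge-type losses is different and, to our knowledge, new.

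### 1.3 Organization

Section 2 introduces the notation. Section 3 presents the general bounds, and Section 4 treats specific losses. Section 5 contains the proofs, and Section 6 concludes with open problems.

## 2. Preliminaries

Let $P$ and $Q$ be the distributions of positive and negative instances, and draw $x\sim P$ and $x'\sim Q$ independently. For a score function $f$, define
$$
R(f)=\Pr[f(x)<f(x')]+\tfrac12\Pr[f(x)=f(x')],\qquad R_\phi(f)=E[\phi(f(x)-f(x'))].
$$
Thus $R(f)=1-\mathrm{AUC}(f)$. Let $R^*$ and $R^*_\phi$ be the infima over all measurable functions. Put $\mu=P+Q$ and $\eta=dP/d\mu$, and write $\eta'=\eta(x')$. It is standard (Clémençon et al., 2008) that
$$
R^*=R(\eta)=\tfrac12\iint\min\{\eta(1-\eta'),\ \eta'(1-\eta)\}\,d\mu\,d\mu. \tag{1}
$$

**Definition 1.** For $0<r\le1/2$ and $0<\delta\le1$, the *optimal regret bound* of $\phi$ is
$$
\Gamma_\phi(r,\delta)=\sup\{R(f)-R^*:\ R^*\le r,\ R_\phi(f)-R^*_\phi\le\delta\},
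$$
where the supremum is over all instance spaces, distributions and score functions.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the loss, and $A\asymp B$ if $A\lesssim B\lesssim A$. We write $z_+=\max(z,0)$ and use $I[\cdot]$ for indicators.

For comparison, consider binary classification with a convex loss that is twice differentiable at $0$ and has $\phi'(0)<0$. A wrong prediction at an instance with conditional probability $\eta$ costs $|2\eta-1|$ in regret, and at least a constant times $(2\eta-1)^2$ in surrogate regret (Bartlett et al., 2006). Instances with $|2\eta-1|>1/2$ therefore contribute $O(\delta)$. The others have total mass at most $4r$, so they contribute $O(\sqrt{r\delta})$ by the Cauchy–Schwarz inequality. Hence smoothness at $0$ is enough for a first-order bound in classification.

Throughout, $\psi=-\phi'_+$ denotes the negative right derivative of the convex loss $\phi$. It is non-increasing. On a finite space with masses $P_i,Q_i$ and scores $f_i$, let
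$$
a_i=\sum_jQ_j\psi(f_i-f_j),\qquad b_i=\sum_jP_j\psi(f_j-f_i),\qquad g_i=P_ia_i-Q_ib_i .
$$
Then $-g$ is a subgradient of $R_\phi$ at $f$, and $\sum_ig_i=0$. Moreover,
$$
f_i\le f_j\quad\Longrightarrow\quad a_i\ge a_j\ \text{ and }\ b_i\le b_j. \tag{2}
$$

## 3. Optimal Regret Bounds

We consider the following losses, which need not be differentiable.

**Definition 2.** Let $\phi:\mathbb R\to\mathbb R$ be convex and non-increasing, with $\inf\phi=0$ and $\psi(0)>0$. It is *regular* if there is $L\ge2$ such that $\psi(L)<\psi(0)$ and one of the following holds.

* *Positive type:* $\psi>0$ everywhere, and $\ln\psi$ is Lipschitz on $(-\infty,-L]$ and on $[L,\infty)$.
* *Margin type:* $\psi(s)=0$ exactly when $s\ge1$, and $\psi(-v)/\psi(-u)\le(v/u)^L$ for $L\le u\le v$.

Placing the margin at $1$ is only a normalization, because rescaling the argument of $\phi$ does not change $\Gamma_\phi$. For a regular loss, fix such an $L$ and define
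$$
G_r(s)=\sqrt{\psi(s)+r^2},\qquad \omega_r(t)=\sup_{|s|\le2L}\{G_r(s)-G_r(s+t)\},
$$
$$
\Phi(r,\delta)=\inf_{0<t\le1}\Big\{\frac\delta t+r\,\omega_r(t)\Big\}.
$$
The function $\omega_r$ is non-decreasing, and uniformly in $r$ we have
$$
t\lesssim\omega_r(t)\lesssim1\qquad(0<t\le1). \tag{3}
$$
For the first inequality, note that $G_r(0)-G_r(L)\gtrsim1$, and cover $[0,L]$ by at most $2L/t$ steps of length $t$.

Our main result is that $\Gamma_\phi\asymp\Phi$.

### 3.1 Matching Lower and Upper Bounds

The lower bound rests on the following construction, given in Section 5.1.

**Lemma 1.** *Let $\phi$ be regular. Suppose that $|s|\le2L$, $0<t\le1$ and $\psi(s)>\psi(s+t)$. For every $r\in(0,1/2]$, there are a finite distribution and a score function $f$ with*
$$
R^*\lesssim G_r(s),\qquad R(f)-R^*\gtrsim\psi(s)-\psi(s+t),\qquad R_\phi(f)-R^*_\phi\lesssim t\,(R(f)-R^*).
$$
*Three instances suffice when $s\ge0$.*

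A change of slope at $s$ can thus cause an AUC regret of the same size, on a distribution whose Bayes risk is only about $\sqrt{\psi(s)}$. Curvature is therefore most harmful where the loss is almost flat.

**Theorem 1.** *For every regular loss, $\Gamma_\phi(r,\delta)\gtrsim\Phi(r,\delta)$.*

No distribution is worse than these examples by more than a constant factor.

**Theorem 2.** *For every regular loss, $\Gamma_\phi(r,\delta)\lesssim\Phi(r,\delta)$.*

The proofs are in Sections 5.2 and 5.3. For margin type, the constants in both proofs depend only on $L$, an upper bound on $\psi(-L)$, and a lower bound on $\phi(3/4)$. By (3), every regular loss satisfies $\Gamma_\phi(r,\delta)\lesssim\delta+r$, whether or not it is consistent.

### 3.2 Necessary and Sufficient Condition for First-Order Bounds

We will repeatedly use the following relation, valid for $A>0$ and fixed $\beta\ge0$:
$$
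\inf_{0<t\le1}\{\delta/t+At^\beta\}\asymp\delta+(A\delta^\beta)^{1/(1+\beta)}. \tag{4}
$$
It follows by balancing the two terms if $\delta\le A$, and by taking $t=1$ otherwise.

**Theorem 3.** *Every regular loss satisfies $\Gamma_\phi(r,\delta)\gtrsim\delta+\sqrt{r\delta}$. The bound $\Gamma_\phi(r,\delta)\lesssim\delta+\sqrt{r\delta}$ holds if and only if $\sqrt\psi$ is locally Lipschitz.*

**Proof.** The first claim follows from Theorem 1, (3) and (4). If $\sqrt\psi$ is locally Lipschitz, then $\omega_r(t)\lesssim t$, because $z\mapsto\sqrt{z^2+r^2}$ is $1$-Lipschitz. Theorem 2 then gives the first-order bound.

Conversely, suppose that the first-order bound holds. Since $\omega_r$ is non-decreasing, Theorem 1 gives
$$
\min\{\delta/t,\ r\omega_r(t)\}\le\Phi(r,\delta)\le C(\delta+\sqrt{r\delta})\qquad(0<t\le1).
$$
For small $t$, we may take $\delta=tr\omega_r(t)$. This yields $\omega_r(t)\le Ct\omega_r(t)+C\sqrt{t\omega_r(t)}$. Hence $\omega_r(t)\le4C^2t$ for all small $t$, uniformly in $r$. Letting $r\to0$ shows that $\sqrt\psi$ is Lipschitz on $[-2L,2L]$. Outside $[-L,L]$, it is locally Lipschitz by regularity. ∎

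Exponential loss, logistic loss and distance-weighted loss have $\psi(s)=e^{-s}$, $1/(1+e^s)$ and $1/\max(s,\epsilon)^2$, respectively. In each case $\ln\psi$ is Lipschitz, so Theorem 3 applies.

**Corollary 1.** *For exponential loss, logistic loss and distance-weighted loss, $\Gamma_\phi(r,\delta)\asymp\delta+\sqrt{r\delta}$.*

## 4. Regret Bounds for Specific Losses

### 4.1 Hinge Loss and Its Variants

For the $q$-norm hinge loss, $\sqrt{\psi(s)}$ is a multiple of $(1-s)_+^{(q-1)/2}$. This is locally Lipschitz exactly when $q\ge3$. Theorems 1 and 2 also give the optimal bounds below this threshold.

**Corollary 2.** *For $\phi(s)=(1-s)_+^q$, we have*
$$
\Gamma_\phi(r,\delta)\asymp\delta+
\begin{cases}
r,& q=1,\\
\min\{(r^2\delta^{q-1})^{1/(q+1)},\ \delta^{(q-1)/q}\},&1<q\le2,\\
\min\{(r^2\delta^{q-1})^{1/(q+1)},\ r^{(q-2)/(q-1)}\sqrt\delta\},&2\le q\le3,\\
\sqrt{r\delta},&q\ge3.
\end{cases}
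$$

For example, take $q=2$ and $\delta\le r^4$. The worst regret is then of order $\sqrt\delta$, so a small Bayes risk brings no benefit. With $q=3$, the worst regret is smaller by a factor of order $\sqrt r$.

The general hinge loss of Gao and Zhou equals $1-s$ for $s\le1-\epsilon$, equals $(1+\epsilon-s)^2/(4\epsilon)$ for $|s-1|\le\epsilon$, and vanishes for $s\ge1+\epsilon$.

**Corollary 3.** *For the general hinge loss, with constants independent of $\epsilon\in(0,1]$,*
$$
\Gamma_\phi(r,\delta)\asymp\delta+\min\{r,\ (r^2\delta/\epsilon)^{1/3},\ \sqrt{\delta/\epsilon}\}.
$$

Thus smoothing improves the order of the guarantee for hinge loss precisely when $\delta/(\epsilon r)\to0$. Both corollaries are proved in Section 5.4.

### 4.2 Least Square Loss and Absolute Loss

These losses have linear regret bounds in the realizable setting. Unlike regular losses, they do not satisfy $\Gamma_\phi(r,\delta)\lesssim\delta+r$.

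**Theorem 4.** *For $\phi(s)=(1-s)^2$, we have $\Gamma_\phi(r,\delta)\asymp\delta+\min\{(r\delta)^{1/3},\sqrt\delta\}$. For $\phi(s)=|1-s|$, we have $\Gamma_\phi(r,\delta)\asymp\delta+\sqrt r$.*

The proof is in Section 5.5.

## 5. Proofs

### 5.1 Proof of Lemma 1

We prescribe scores $f^*_i$ and weights $Q_i>0$, and then choose $P$ to make these scores optimal. The first three instances have
$$
f^*_1=-s-t,\qquad f^*_2=-s,\qquad f^*_3=0,\qquad Q_1=Q_2=1 .
$$
The total weight of $Q$ will lie between $2$ and a constant. Normalizing $Q$ divides all risks by this total, so we may ignore the normalization.

Let $P$ be a stationary distribution of the finite continuous-time Markov chain that jumps from $i$ to $j$ at rate $Q_j\psi(f^*_i-f^*_j)$. With $a_i,b_i$ evaluated at $f^*$, the stationarity equations are
$$
P_ia_i=Q_ib_i\quad\text{for all }i. \tag{5}
$$
Hence $g=0$, and $f^*$ minimizes $R_\phi$. By (2), (5) and the monotonicity of $\psi$,
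$$
P_2-P_1=\frac{b_2}{a_2}-\frac{b_1}{a_1}\ge\frac{b_2-b_1}{a_2}\ge\frac{P_3}{a_2}\big(\psi(s)-\psi(s+t)\big).
$$

Obtain $f$ from $f^*$ by raising the first score to $-s$. The first two instances are now tied, so
$$
R(f)-R^*\ge(P_2-P_1)/2 .
$$
When evaluated at $f$, the quantities $a_1$ and $b_1$ become
$$
\tilde a=a_2+\psi(0)-\psi(t)\ge a_2,\qquad \tilde b=b_2+P_1(\psi(0)-\psi(-t))\le b_2 .
$$
The subgradient inequality at $f$ therefore gives
$$
R_\phi(f)-R_\phi^*\le t(\tilde b-P_1\tilde a)\le t(b_2-P_1a_2)=t\,a_2(P_2-P_1).
$$
It remains to arrange that $a_2\lesssim1$, $P_3\gtrsim1$ and $R^*\lesssim G_r(s)$.

*Case $s\ge0$.* Use only three instances, with $Q_3=\psi(s)/G_r(s)$. Then $0<Q_3\le G_r(s)\lesssim1$, so $a_2\lesssim1$. For $i=3$, equation (5) reads
$$
P_3\big(\psi(s)+\psi(s+t)\big)=Q_3\big(P_1\psi(-s-t)+P_2\psi(-s)\big).
$$
This implies $P_1+P_2\le2G_r(s)P_3/\psi(0)$, and hence $P_3\gtrsim1$. Ranking the third instance highest shows that $R^*\lesssim P_1+P_2+Q_3\lesssim G_r(s)$.

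*Case $s<0$.* Add one instance at each nonzero multiple of $1/2$ in $[-2L-1,2L+1]$, and set every $Q_i=1$. The number of instances is bounded, and $a_i\lesssim1$ for all $i$. Whenever $|f^*_i-f^*_j|\le1/2$, equation (5) gives $P_ia_i\ge\psi(1/2)P_j$. Such steps connect all the instances, so every $P_i\gtrsim1$. Finally, $R^*\lesssim G_r(s)$ because $G_r(s)\ge\sqrt{\psi(0)}$. ∎

### 5.2 Proof of Theorem 1

Any finite example can be *diluted* by a factor $\gamma\in(0,1]$. Multiply $P$ by $\gamma$, and put the remaining positive mass on a new instance with no negative mass and a large score $T$. This multiplies $R(f)$ and $R^*$ by $\gamma$. The new surrogate regret is at most $\gamma$ times the old one, plus a term that vanishes as $T\to\infty$.

First take one purely positive and one purely negative instance, with equal scores. Here $R^*=0$, the AUC regret is $1/2$, and the surrogate regret is $\phi(0)$. Dilution gives $\Gamma_\phi(r,\delta)\gtrsim\delta$.

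Next take the example of Lemma 1, and let $\rho$ be its AUC regret. Then
$$
\rho\gtrsim\psi(s)-\psi(s+t)\ge G_r(s)\big(G_r(s)-G_r(s+t)\big).
$$
Dilute it by $\gamma=c\min\{r/G_r(s),\ \delta/(t\rho)\}$, where $c\le1$ is a small constant. We have $\gamma\le1$ because $G_r(s)\ge r$. The new example has Bayes risk at most $r$, surrogate regret at most $\delta$, and AUC regret $\gamma\rho$. Taking the supremum over $s$ gives
$$
\Gamma_\phi(r,\delta)\gtrsim\min\{r\omega_r(t),\ \delta/t\}\qquad(0<t\le1). \tag{6}
$$

If $r\omega_r(1)\le\delta$, then $\Phi(r,\delta)\le2\delta$ and we are done. Otherwise, let $t$ be the smallest member of $\{1,1/2,1/4,\dots\}$ with $r\omega_r(t)>\delta/t$. It exists because $\omega_r$ is bounded. Evaluating at $t/2$ gives $\Phi(r,\delta)\le4\delta/t$, while (6) gives $\Gamma_\phi(r,\delta)\gtrsim\delta/t$. ∎

### 5.3 Proof of Theorem 2

We begin by reducing to finite spaces.

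**Lemma 2.** *Let $\phi$ be regular, let $R_\phi(f)<\infty$, and let $\gamma>0$. There is a finite example, with all $P_i,Q_i>0$, whose AUC risk is at least $R(f)-\gamma$, whose Bayes risk is at most $R^*+\gamma$, and whose surrogate regret is at most $R_\phi(f)-R^*_\phi+\gamma$.*

**Proof.** Clip $f$ to $[-n,n]$ and round down to a multiple of $1/n$, obtaining $f^{(n)}$. Define $\eta^{(n)}$ from $\eta$ in the same way. Ties are preserved, and each strict comparison is preserved for large $n$. Thus $R(f^{(n)})\to R(f)$ and $R(\eta^{(n)})\to R^*$.

Regularity gives $\psi(s-1)\lesssim\psi(s)$ for $s\le0$. By integration, $\phi(s-1)\lesssim\phi(s)$ for $s\le0$. Since
$$
f^{(n)}(x)-f^{(n)}(x')\ge\min\{f(x)-f(x'),0\}-1,
$$
dominated convergence gives $R_\phi(f^{(n)})\to R_\phi(f)$.

Merge all instances with the same value of $(f^{(n)},\eta^{(n)})$. The resulting finite space has Bayes risk at most $R(\eta^{(n)})$ and optimal $\phi$-risk at least $R^*_\phi$. Finally, mix each class with the uniform distribution, with a small weight $\xi$. The Bayes risk and both risks of $f^{(n)}$ are continuous in $\xi$. The optimal $\phi$-risk is at least $(1-\xi)^2$ times its previous value. ∎

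We may therefore assume that the space is finite, all masses are positive, $R^*\le2r$ and $R_\phi(f)-R^*_\phi\le2\delta$. Number the instances so that $f_1\le\dots\le f_n$, breaking ties in the worst way. Then
$$
R(f)\le\bar R:=\sum_{i<j}P_iQ_j+\tfrac12\sum_iP_iQ_i .
$$
It suffices to show that $\bar R-R^*\lesssim\delta/t+r\omega_r(t)$ for $t\le1/16$. Larger $t$ then follow from the monotonicity of $\omega_r$.

**Lemma 3.** *For any scores $f_1\le\dots\le f_n$ and any $K\ge1$,*
$$
\bar R\le K^2R^*+\frac1{\psi(0)}\sum_i\big[(P_ia_i-KQ_ib_i)_++(Q_ib_i-KP_ia_i)_+\big].
$$
*In particular, $\bar R-R^*\le\|g\|_1/\psi(0)$.*

**Proof.** Put $u_i=(1-KQ_ib_i/(P_ia_i))_+$ and $v_j=(1-KP_ja_j/(Q_jb_j))_+$. For $i<j$, multiply the inequalities
$$
KQ_ib_i\ge(1-u_i)P_ia_i,\qquad KP_ja_j\ge(1-v_j)Q_jb_j .
$$
By (2), this gives $K^2P_jQ_i\ge(1-u_i-v_j)P_iQ_j$. Hence
$$
P_iQ_j\le K^2\min\{P_iQ_j,P_jQ_i\}+(u_i+v_j)P_iQ_j .
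$$
Sum over $i<j$ and use (1), together with $\sum_{j>i}Q_j\le a_i/\psi(0)$ and $\sum_{i<j}P_i\le b_j/\psi(0)$. ∎

Below we write $D_{ij}=f_i-f_j$ and $w_{ij}=P_iQ_j\psi(D_{ij})$.

**Proof of Theorem 2 for positive type.** We compare $P_ia_i$ and $Q_ib_i$ by their ratio, as in the boosting updates of Collins et al. (2002). Let $\lambda=\sup_s\psi(s)/\psi(s+t)$.

For $|s|\le2L$, we have $\psi(s)-\psi(s+t)\lesssim\omega_r(t)$ and $\psi(s+t)\gtrsim1$. For other $s$, the ratio is $1+O(t)$ by regularity. Thus (3) gives $0\le\lambda-1\lesssim\omega_r(t)\lesssim1$.

Let $U=\{i:P_ia_i>\lambda^2Q_ib_i\}$. Raising the scores in $U$ by $t$ decreases $R_\phi$ by at least
$$
\frac t\lambda\sum_{i\in U,\,j\notin U}w_{ij}-t\lambda\sum_{i\notin U,\,j\in U}w_{ij}
\ \ge\ \frac t\lambda\sum_{i\in U}(P_ia_i-\lambda^2Q_ib_i).
$$
The decrease is at most $2\delta$. The same argument applies to lowering the scores in $\{i:Q_ib_i>\lambda^2P_ia_i\}$. Lemma 3 with $K=\lambda^2$ now gives
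$$
\bar R-R^*\le(\lambda^4-1)R^*+\frac{4\lambda\delta}{t\psi(0)}\lesssim r\omega_r(t)+\frac\delta t. \qquad∎
$$

For margin type, $\lambda$ is infinite. Pairs near the margin may have total mass far above $R^*$, so a small change of scores can be expensive. We will show that wherever this mass is large, it is cheap to move the pairs beyond the margin first.

We need two estimates for margin type:
$$
\psi(-2u-2)\lesssim\psi(-u)\quad(u\ge0), \tag{7}
$$
$$
(1+|s|)\,\psi(-|s|-1)\lesssim\phi(s)\quad(s\le3/4). \tag{8}
$$
Estimate (7) follows from Definition 2. Estimate (8) is immediate for $-1\le s\le3/4$. For $s<-1$, it follows from (7) and $\phi(s)\ge(|s|/2)\psi(s/2)$.

**Lemma 4.** *For margin type, $R^*_\phi\le\kappa R^*$, where $\kappa=\int_{\mathbb R}\phi(s)e^s\,ds<\infty$.*

**Proof.** The integral is finite because $\phi$ vanishes on $[1,\infty)$ and grows at most polynomially. Divide $(0,1)$ into consecutive intervals of lengths $P_i$, in increasing order of $P_i/Q_i$. Let $U_i$ be uniform on the interval of instance $i$. Then $R^*=\sum_jQ_jE[U_j]$. For the scores $h_i=E[\ln U_i]$, Jensen's inequality gives
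$$
\sum_iP_i\phi(h_i-h_j)\le E\int_0^1\phi(\ln v-\ln U_j)\,dv\le\kappa E[U_j].
$$
Multiply by $Q_j$ and sum over $j$. ∎

Now replace $f$ by a minimizer of $R_\phi$ subject to $0=f_1\le\dots\le f_n$. It exists because $R_\phi(f)\ge P_1Q_n\phi(-f_n)$, which tends to infinity with $f_n$. The replacement does not change $\bar R$ or increase the surrogate regret. By Lemma 4,
$$
W:=R_\phi(f)\lesssim r+\delta. \tag{9}
$$
For each *cut* $c\in\frac14\mathbb Z$, define
$$
A_c=\sum_{c<f_i\le c+3/4}P_i,\qquad B_c=\sum_{c-3/4\le f_j\le c}Q_j,\qquad S_c=A_cB_c,
$$
$$
F_c=\sum_{f_j\le c<f_i}w_{ij},\qquad \Pi_c=\sum_{f_i\le c<f_j}P_iQ_j\psi(D_{ij}-1).
$$
Here $S_c$ is the mass of nearby correctly ranked pairs across the cut. The quantity $\Pi_c$ bounds the rate at which the loss of misranked pairs grows when the cut is widened.

**Lemma 5.** *We have $F_c\le\Pi_c$ for every cut, and $\sum_c\sqrt{S_c\Pi_c}\lesssim W$.*

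**Proof.** Raising all scores above $c$ preserves the order. The derivative of $R_\phi$ in this direction is therefore non-negative. It is also at most $\Pi_c-F_c$, which proves the first claim.

By (7), for $u,v\ge0$,
$$
\psi(-u-v-1)\lesssim\psi(-\max\{u,v\})\le\psi(-u)\psi(-v)/\psi(0).
$$
Hence $\Pi_c\lesssim\alpha_c\beta_c$, where
$$
\alpha_c=\sum_{f_i\le c}P_i\psi(f_i-c),\qquad \beta_c=\sum_{f_j>c}Q_j\psi(c-f_j).
$$
We regroup the four factors according to their side of the cut:
$$
\sqrt{S_c\Pi_c}\lesssim\sqrt{(\alpha_cB_c)(A_c\beta_c)}\le\alpha_cB_c+A_c\beta_c .
$$
Expand the right side as a sum over pairs $(i,j)$. Every pair that occurs has $D_{ij}\le3/4$. Its term is at most $P_iQ_j\psi(D_{ij}-3/4)$, which is $\lesssim P_iQ_j\phi(D_{ij})$ by (8). In each of the two products, a given pair occurs for at most four cuts. Summing over $c$ proves the second claim. ∎

**Proof of Theorem 2 for margin type.** Fix $t\le1/16$ and put $\theta=\omega_r(t)$. Call a cut *cheap* if $\Pi_c<\theta^2S_c$. There are finitely many cheap cuts, and Lemma 5 gives
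$$
\sum_{c\text{ cheap}}\Pi_c\lesssim\theta W,\qquad \sum_{c\text{ not cheap}}S_c\lesssim W/\theta. \tag{10}
$$
We take a descent step and widen every cheap cut at the same time. Let
$$
z_i=I[g_i>0]+\#\{\text{cheap cuts }c:\ c<f_i\},\qquad v_{ij}=t(z_i-z_j).
$$
Then $|z_i-z_j|\le4|D_{ij}|+2$. By convexity,
$$
R_\phi(f+tz)-R_\phi(f)\le-t\sum_ig_iz_i+\sum_{i,j}P_iQ_jE_{ij}, \tag{11}
$$
where $E_{ij}=|v_{ij}|\,|\psi(D_{ij}+v_{ij})-\psi(D_{ij})|$. Since $\sum_ig_i=0$ and $\sum_{f_i>c}g_i\ge-\Pi_c$, we obtain from (10) that
$$
\sum_ig_iz_i\ge\tfrac12\|g\|_1-O(\theta W). \tag{12}
$$
We bound the error terms in three cases, omitting the subscripts of $D$, $v$ and $E$.

*Case 1: $D>5/4$.* Here $v\ge-t$. Both $D$ and $D+v$ exceed $1$, so $E=0$.

*Case 2: $3/4\le D\le5/4$.* Here $|v|\le7t$. Assign the pair to a cut $c$ nearest to $(f_i+f_j)/2$. Both $f_i-c$ and $c-f_j$ lie in $[1/4,3/4]$, so the pair is counted in $S_c$ and in $F_c$.

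If $c$ is cheap, then $z_i\ge z_j$, and therefore $E\le7t\psi(D)$. By Lemma 5 and (10), these pairs contribute at most
$$
7t\sum_{c\text{ cheap}}F_c\lesssim t\theta W.
$$

If $c$ is not cheap, we use $|G_r(D+v)-G_r(D)|\le7\theta$. Factoring the difference of squares gives
$$
E\le49\,t\theta\big(2\sqrt{\psi(D)}+2r+7\theta\big).
$$
By the Cauchy–Schwarz inequality, these pairs contribute at most a constant times
$$
t\theta\Big(\sum_c\sqrt{S_cF_c}+r+\theta\sum_{c\text{ not cheap}}S_c\Big).
$$
This is $\lesssim t\theta(W+r)$ by Lemma 5 and (10).

*Case 3: $D<3/4$.* If $D\ge-3L/2$, then $v$ consists of at most $7L$ steps of length $t$, all within $[-2L,2L]$. Hence $|\psi(D+v)-\psi(D)|\lesssim\theta$.

If $D<-3L/2$, then $|v|\le5t|D|\le|D|/3$, so $D+v\le-L$. Definition 2 and (3) give $|\psi(D+v)-\psi(D)|\lesssim t\psi(D)\lesssim\theta\psi(D)$.

In both situations, (8) yields $E\lesssim t\theta\phi(D)$. These pairs contribute $O(t\theta W)$.

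The left side of (11) is at least $-2\delta$. Combining the three cases with (9) and (12), and using $\theta\lesssim1$, we get
$$
\|g\|_1\lesssim\delta/t+\theta(W+r)\lesssim\delta/t+r\omega_r(t).
$$
Lemma 3 completes the proof. ∎

### 5.4 Proofs of Corollaries 2 and 3

The $q$-norm hinge loss is of margin type, with $L=\max\{2,q\}$. For $q=1$, the jump of $\psi$ gives $\omega_r(t)\asymp1$. The case $q\ge3$ follows from Theorem 3. For the other cases, put $\sigma=(1-s)_+$, so that $G_r=\sqrt{q\sigma^{q-1}+r^2}$.

If $1<q\le2$, this function is concave in $\sigma$. Its largest increment starts at $\sigma=0$, and therefore
$$
\omega_r(t)=\sqrt{qt^{q-1}+r^2}-r\asymp\min\{t^{(q-1)/2},\ t^{q-1}/r\}.
$$

If $2\le q<3$, put $\sigma_0=r^{2/(q-1)}$. Concavity of $\sigma^{(q-1)/2}$ gives $\omega_r(t)\lesssim t^{(q-1)/2}$. Also,
$$
\frac{dG_r}{d\sigma}\lesssim\frac{\sigma^{q-2}}{\sigma^{(q-1)/2}+r}\le\frac r{\sigma_0},
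$$
so $\omega_r(t)\lesssim tr/\sigma_0$. If $t\ge\sigma_0$, the increment over $[0,t]$ attains the first bound up to a constant. If $t<\sigma_0$, then $G_r$ increases by order $r$ over $[0,\sigma_0]$, so one of $\lceil\sigma_0/t\rceil$ consecutive steps attains the second. Thus
$$
\omega_r(t)\asymp\min\{t^{(q-1)/2},\ t\,r^{(q-3)/(q-1)}\}.
$$
Applying (4) to each term of these minima proves Corollary 2.

For the general hinge loss, replace $\phi(s)$ by $\phi((1+\epsilon)s)$. Then
$$
\psi=(1+\epsilon)\min\{1,\ (1+\epsilon)\sigma/(2\epsilon)\}.
$$
This loss is of margin type with $L=2$, $\psi(-L)\le2$ and $\phi(3/4)\ge1/32$. All constants are therefore independent of $\epsilon$. Again $G_r$ is concave in $\sigma$, which gives
$$
\omega_r(t)\asymp\min\{1,\ \sqrt{t/\epsilon},\ t/(\epsilon r)\}.
$$
Corollary 3 follows from (4). ∎

### 5.5 Proof of Theorem 4

**Lower bounds.** Take a realizable distribution. Give score $0$ to all negative instances and to a fraction $\delta$ of the positive instances, and give score $1$ to the rest. For both losses, the surrogate regret is $\delta$ and the AUC regret is $\delta/2$. Hence $\Gamma_\phi(r,\delta)\ge\delta/2$.

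Next, for $m,\xi\in(0,1]$, take three instances with weights and scores
$$
P=(0,m\xi,1),\qquad Q=(1,m,0),\qquad f=(0,0,1).
$$
Normalization divides all risks by $Z=(1+m)(1+m\xi)\in[1,4]$. Thus $R^*\le m^2\xi$ and $R(f)-R^*\ge m\xi/8$. For another score function $h$, put $u=h_3-h_1-1$ and $v=h_3-h_2-1$. Then
$$
Z\big(R_\phi(f)-R_\phi(h)\big)=m\xi\big(1-\phi(u-v)\big)-\phi(1+u)-m\phi(1+v). \tag{13}
$$

For absolute loss, (13) is at most $m\xi(u-v)-|u|-m|v|\le0$, so $f$ is optimal. Taking $\xi=1$ and $m=\sqrt r$ gives $\Gamma_\phi(r,\delta)\ge\sqrt r/8$.

For least square loss, (13) is at most $2m\xi(u-v)-u^2-mv^2\le2m\xi^2$. Put $d=\delta/2$.

* If $d\le r^2$, take $m=1$ and $\xi=\sqrt d$. The AUC regret is at least $\sqrt d/8$.
* If $r^2\le d\le\sqrt r$, take $m=(r^2/d)^{1/3}$ and $\xi=(d^2/r)^{1/3}$. The AUC regret is at least $(rd)^{1/3}/8$.
* If $d>\sqrt r$, then $(rd)^{1/3}<d$, and the first example suffices.

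In the first two cases, $m^2\xi\le r$ and $2m\xi^2\le\delta$, as required.

**Upper bound for absolute loss.** The score function $I[\eta>1/2]$ has $\phi$-risk $M=\int\min\{\eta,1-\eta\}\,d\mu$. By (1), $R^*\ge M^2/2$. Therefore
$$
R(f)\le R_\phi(f)\le\delta+M\le\delta+\sqrt{2r}.
$$

**Upper bound for least square loss.** Let $\tau=E_P[\eta]-E_Q[\eta]\in[0,1]$ and $\beta=2/(1+\tau)$. The function $f^*=\beta\eta$ has $E_P[f^*]=1$ and $E_Q[f^*]=\beta-1$. It satisfies the optimality equation
$$
\eta\,(1-f^*+E_Q[f^*])=(1-\eta)(1-E_P[f^*]+f^*).
$$
A function $f$ of finite $\phi$-risk belongs to $L^2(\mu)$. Put $h=f-f^*$, and shift $f$ so that $E_P[h]+E_Q[h]=0$. Then
$$
\delta\ge R_\phi(f)-R^*_\phi=\mathrm{Var}_P(h)+\mathrm{Var}_Q(h)+(E_P[h]-E_Q[h])^2\ge\int h^2\,d\mu .
$$

The AUC regret is at most the integral of $\eta-\eta'$, with respect to $\mu\otimes\mu$, over the pairs with $\eta>\eta'$ and $f(x)\le f(x')$. Since $\beta\ge1$, such pairs satisfy $\eta-\eta'\le h(x')-h(x)$. Those with $\eta-\eta'>t$ contribute at most $t^{-1}\iint(h(x)-h(x'))^2\,d\mu\,d\mu\le8\delta/t$. Hence
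$$
R(f)-R^*\le\frac{8\delta}t+T(t),\qquad T(t)=\iint_{0<\eta-\eta'\le t}(\eta-\eta')\,d\mu\,d\mu\le2t .
$$

Let $t\le1/2$. Every pair in $T(t)$ has either $\eta,\eta'\le3/4$ or $\eta,\eta'\ge1/4$. Put $N(z)=\mu\{z<\eta\le3/4\}$, which is non-increasing and at most $2$. Equation (1) gives $\int_0^\infty N(z)^2\,dz\le8r$. Writing $\eta-\eta'=\int I[\eta'\le z<\eta]\,dz$, we see that the first kind of pairs contributes at most
$$
\int_0^\infty N(z)N(z-t)\,dz\le2\int_0^tN(z)\,dz+\int_0^\infty N(z)^2\,dz\le2\sqrt{8rt}+8r .
$$
The second kind is handled by replacing $\eta$ with $1-\eta$. Together with $T(t)\le2t$, this gives $T(t)\lesssim\min\{t,\sqrt{rt}\}$. Optimizing over $t\le1/2$ as in (4) completes the proof. ∎

## 6. Conclusion and Open Problems

We determined how the linear regret bounds of Gao and Zhou degrade when the classes are not exactly separable. For regular losses, the optimal bound is set by the modulus of continuity of $\sqrt{-\phi'+r^2}$. Among $q$-norm hinge losses, the best possible bound $\delta+\sqrt{r\delta}$ holds exactly for $q\ge3$. Least square loss and absolute loss cannot keep the AUC risk within a constant factor of the Bayes risk plus the surrogate regret.

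Several questions remain open. Our upper bound does not cover losses with Gaussian-like tails, and we have no general formula for non-monotone losses. Also, our lower bounds concern the passage from surrogate regret to AUC regret. We do not know whether the threshold $q=3$ also appears in the sample complexity of empirical risk minimization over natural function classes.

## References

Agarwal, S., 2014. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research* 15.

Bartlett, P. L., Jordan, M. I., McAuliffe, J. D., 2006. Convexity, classification, and risk bounds. *Journal of the American Statistical Association* 101.

Clémençon, S., Lugosi, G., Vayatis, N., 2008. Ranking and empirical minimization of U-statistics. *Annals of Statistics* 36.

Clémençon, S., Robbiano, S., 2011. Minimax learning rates for bipartite ranking and plug-in rules. In: *ICML*.

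Collins, M., Schapire, R. E., Singer, Y., 2002. Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48.

Foster, D. J., Krishnamurthy, A., 2021. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In: *NeurIPS*.

Frongillo, R., Waggoner, B., 2021. Surrogate regret bounds for polyhedral losses. In: *NeurIPS*.

Gao, W., Jin, R., Zhu, S., Zhou, Z.-H., 2013. One-pass AUC optimization. In: *ICML*.

Gao, W., Zhou, Z.-H., 2012. On the consistency of AUC pairwise optimization. arXiv:1208.0645.

Kotłowski, W., Dembczyński, K., Hüllermeier, E., 2011. Bipartite ranking through minimization of univariate loss. In: *ICML*.

Mao, A., Mohri, M., Zhong, Y., 2024. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968.

Mao, A., Mohri, M., Zhong, Y., 2025. Enhanced H-consistency bounds. In: *ALT*.

Menon, A. K., Williamson, R. C., 2016. Bipartite ranking: A risk-theoretic perspective. *Journal of Machine Learning Research* 17.

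Uematsu, K., Lee, Y., 2017. On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association* 112.
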